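# Differential networks among many dense graphs: near-minimax rates from the worst split of the groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of all pairwise differential networks among $L$ Gaussian graphical models on $p$ nodes. The precision matrices have bounded spectra but may be dense. Groups $k$ and $l$ differ in at most $s_{kl}$ entries at unknown positions, where $s$ is a known metric. Link these two groups with conductance $n_kn_l/s_{kl}$, where $n_k,n_l$ are their sample sizes. If every split of the groups into two classes has conductance at least one, we determine the minimax squared Frobenius risk of the hardest pair up to a factor $N^\varepsilon\log p$, for any $\varepsilon>0$ and total sample size $N$. The rate is an explicit maximum over splits. If some split has conductance below one, then for some pair no estimator improves on zero by a power of $N$. The upper bound is attained in polynomial time and needs group sizes that are at least polylogarithmic. The lower bounds need $s_{kl}\le p$.

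**Keywords:** Differential networks, Within/between group similarity, Minimax risk, Dense precision matrices

## 1 Introduction

The conditional independence graph of a vector $Y\sim N(0,\Theta^{-1})$ in $\mathbb R^p$ joins nodes $a\ne b$ when $\Theta_{ab}\neq0$. When several populations are observed, the differential network $\Delta_{kl}=\Theta_k-\Theta_l$ records how the graph changes between groups $k$ and $l$.

The joint estimators of Guo et al. (2011), Danaher et al. (2014) and Lee and Liu (2015) share information between groups, and are designed for graphs that are themselves sparse. Zhao et al. (2014) showed that for two groups it is enough for the difference to be sparse. The WB-graphs of Pircalabelu (2022) carry this idea to $L$ groups by pooling similar groups into two classes and contrasting the classes. The motivation is the fMRI study of Richardson et al. (2018), in which some age groups are more alike than others.

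That work leaves two issues open. Its entrywise bound $(L\log p/\min_kn_k)^{1/2}$ treats additional groups as a cost. Also, pooling hides which groups a change comes from, a problem listed there for future work. Behind both lies one question: *when the graphs are dense, how do the similarities among the groups determine the accuracy with which they can be compared?*

Suppose that group $k$ has $n_k$ observations, and that $\Delta_{kl}$ has at most $s_{kl}$ non-zero entries on or above the diagonal. Write $N_A=\sum_{k\in A}n_k$ and $N=\sum_kn_k$. A *split* is a non-empty proper subset $A$ of the groups. Its gap, conductance and resistance are

$$g(A)=\min_{k\in A,\,l\notin A}s_{kl},\qquad \mathcal C(A)=\sum_{k\in A,\,l\notin A}\frac{n_kn_l}{s_{kl}},\qquad \rho(A)=\frac1{N_A}+\frac1{N_{A^c}}+\frac1{\mathcal C(A)}.$$

Assume the conditions of Section 4, and that $\mathcal C(A)\geq1$ for all splits. We prove that the minimax risk of the hardest pair is, up to a factor $N^\varepsilon\log p$,

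$$\mathcal M=\max_A\; g(A)\rho(A).\tag{1}$$

No incoherence condition or degree bound is imposed, and the $\ell_1$ norms of the differences need not stay bounded. For instance, $L$ groups of size $n$ at mutual distance $s$ give $\mathcal M\asymp s/n+s^2/(Ln^2)$. Thus other groups help to compare two given groups, even though they resemble neither more than the two resemble each other.

## 2 Proposed procedure

The observations are independent, and those of group $k$ follow $N(0,\Sigma_k)$, where $\Sigma_k=\Theta_k^{-1}$ has eigenvalues in $[1/\kappa,\kappa]$. We take $s$ to be an integer-valued metric. This loses nothing, since numbers of differing entries obey the triangle inequality and groups at distance zero can be merged. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Fix an integer $J\geq1$ and put $\Lambda=N^{1/J}$, $Q=2^{J+2}$ and $T=\lceil\kappa^4\log N\rceil$. Divide each group into $V=2J(J+2)T$ equal folds, discarding any remainder. If $\Lambda<Q$, which happens only for bounded $N$, we return zero.

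**One fit.** Let $A,B$ be sets of groups, possibly overlapping, with $s_{kl}\le r$ on $A\times B$. Put $\pi_k=n_k/N_A$ and $\pi'_l=n_l/N_B$. For an array $D=(D_{kl})_{A\times B}$ of symmetric matrices let $\|D\|_\pi^2=\sum\pi_k\pi_l'\|D_{kl}\|_F^2$. Given an orthonormal basis $(\psi)$ of $L^2(\pi\otimes\pi')$, the *coefficients* of $D$ are the entries of the matrices $\sum\pi_k\pi_l'\psi(k,l)D_{kl}$. Let $|D|_0$ count the non-zero ones.

Given an offset array $O$, start from $D=0$ and repeat $T$ times

$$\begin{aligned}G_{kl}&=\tfrac12(S_kD_{kl}S_l'+S_l'D_{kl}S_k)+S_k-S_l',\\ D&\leftarrow \operatorname{Proj}\big\{O+\operatorname{Soft}_\lambda(D-\kappa^{-2}G-O)\big\}.\end{aligned}\tag{2}$$

Here $S_k$ and $S'_l$ are sample covariances from two folds not used at any earlier step. Proj projects each $D_{kl}$ on $\{\|D\|\le\kappa,\ \|D\|_F^2\le2\kappa^2r\}$. Soft applies soft thresholding to the coefficients, with

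$$\lambda^2=C_0V^2\log(pN)\Big(\frac1{N_A}+\frac1{N_B}+\frac r{N_AN_B}\Big)$$

for a large constant $C_0=C_0(\kappa)$.

**Neighbourhoods.** Let $B_k(r)=\{l:s_{kl}<r\}$, let $N_k(r)$ be its total sample size, and let $\bar s_k=\max_ls_{kl}$. Define

$$\beta_k(r)=\sup_{r'\geq r}\frac{N_k(r')}{r'},\qquad \tilde N_k(r)=N_k(r)\min\{1,\beta_k(r)\},\qquad M=\max_k\sup_{0<r\le\bar s_k}\frac r{\tilde N_k(r)}.$$

Taking $r=\bar s_k$ shows that $\bar s_k<MN$. For $t=0,\dots,J$ put

$$a_t=\frac{N}{M\Lambda^{t}},\qquad \bar a_t=\min(1,a_t),\qquad h_t(k)=M\vee\max\{r:N_k(r)\geq a_tr\}.$$

Then $h_0=M$, $h_J=MN$, and the definition of $M$ gives

$$r\le M\bar a_tN_k(r)\qquad\text{whenever } h_t(k)<r\le\bar s_k.\tag{3}$$

Let $B^*_k(r)$ be the first ball $B_k(2^ir)$, $i\geq0$, with $N_k(2^{i+1}r)\le\Lambda N_k(2^ir)$. Since $\Lambda^J=N$, its radius is at most $2^{J-1}r$.

**Rounds.** After round $t$, an estimate $\hat\Delta_{kl}=-\hat\Delta_{lk}$ is available whenever $s_{kl}\le Qh_t(k)$. Round 0 uses zero, and round $J$ covers all pairs.

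Round $t+1$ treats each new pair $(i,j)$, labelled so that

$$Q\max\{h_t(i),h_t(j)\}<s_{ij}\le Qh_{t+1}(i).$$

Put $r_0=2Qh_{t+1}(i)$ and $B=A_0=B_i^*(r_0)$. For $k\in\{i,j\}$ and $u=1,\dots,J+1$, put

$$r_u=\max\{r_0\Lambda^{-u},2h_t(k)\},\qquad A_u=B_k^*(r_u).$$

Section 3 equips each of these balls with a Haar basis and a centre map $c$ such that $\hat\Delta_{l,c(l)}$ is already available. For $u=0,\dots,J+1$, let $\hat D^{u}$ be the fit on $A_u\times B$ with $r=2^Jr_0$, the product Haar basis, and the offset

$$O_{lm}=\begin{cases}\hat\Delta_{l,c(l)}-\hat\Delta_{m,c(m)},&u=0,\\ \hat\Delta_{l,c(l)}+\hat D^{u-1}_{l^*m},&u\geq1.\end{cases}$$

The group $l^*$ is drawn from $A_{u-1}$ with probability proportional to its size. The last ball lies within distance $Qh_t(k)$ of $k$, so we can form

$$E_k=\sum_{l\in A_{J+1},\,m\in B}\pi_l\pi_m'(\hat\Delta_{kl}+\hat D^{J+1}_{lm}),\qquad \hat\Delta_{ij}=E_i-E_j.$$

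Fits with the same $(t,u)$ share their folds, and all other fits use different folds.

Several ingredients come from earlier work. The matrix $G_{kl}$ is the gradient of the D-trace loss of Yuan et al. (2017), a symmetrised form of the estimating equation of Zhao et al. (2014). Fresh samples at each iteration are a familiar device (Jain et al., 2013), and the thresholding bound follows Donoho and Johnstone (1994). Rhodes et al. (2020) use intermediate distributions to estimate a density ratio.

The closest minimax result is that of Zhao, Ma and Kolar (2024, Appendix M), for two groups whose difference has bounded $\ell_1$ norm. The product $n_kn_l$ in $\mathcal C(A)$ has a noiseless analogue in the matrix sketching of Dasarathy et al. (2015). We know of no earlier minimax characterisation for general patterns of similarity among dense graphs.

## 3 Computational aspects

Consider a ball used in round $t+1$, and visit its groups in decreasing order of $h_t$. A group $c$ that is still unassigned becomes a centre, and we set $c(l)=c$ for every unassigned $l$ with $s_{cl}\le4h_t(c)$. Join each centre except the first to its nearest earlier centre. Order the centres by a depth-first search of this tree, as in Padilla et al. (2018), and list the groups centre by centre.

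Next, bisect the list recursively. Each bisected segment gives one function that is constant on each half, vanishes elsewhere, and has weighted mean zero and norm one. Together with the constant, these functions form the Haar basis.

The supremum defining $M$ is attained at one of the distances $s_{kl}$, so there is no need to enumerate splits. The projection in (2) rescales and clips eigenvalues. There are $O(JL^2)$ fits, and the total cost is polynomial in $N$ and $p$.

## 4 Properties

We use four conditions, with $L,p\geq2$.

**C1** The eigenvalues of each $\Theta_k$ lie in $[1/\kappa,\kappa]$, for a known $\kappa\geq2$.

**C2** Each $\Delta_{kl}$ has at most $s_{kl}$ non-zero entries on or above the diagonal, for a known integer-valued metric $s$.

**C3** $\min_kn_k\geq C_1\log N\log(pN)$, for a large constant $C_1=C_1(\kappa,\varepsilon)$.

**C4** $\max_{k,l}s_{kl}\le p$.

Conditions C1 and C2 define the parameter space $\mathcal F$. Condition C3 is used only for the upper bound, and C4 only for the lower bounds. Let

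$$R_{kl}=\inf_{\hat\Delta}\sup_{\mathcal F}\mathrm E\|\hat\Delta-\Delta_{kl}\|_F^2,$$

where the estimator may use the data of all the groups. From now on, unsubscripted constants $c,C>0$ depend only on $\kappa$ and $\varepsilon\in(0,1)$.

**Proposition 1.** *Under C1–C3, the procedure of Section 2 with $J=\lceil5/\varepsilon\rceil$ satisfies*

$$\max_{k,l}\mathrm E\|\hat\Delta_{kl}-\Delta_{kl}\|_F^2\le CN^{\varepsilon}\mathcal M\log p.$$

This allows changes to be attributed to groups. Threshold $\hat\Delta_{kl}$ at $\tau/2$, and consider the entries of $\Delta_{kl}$ that are either zero or at least $\tau$ in absolute value. The expected number of these that are misclassified is at most $4/\tau^2$ times the bound. By convexity, the bound also holds for the difference between the average precision matrices of any two classes.

**Proposition 2.** *Assume C4, and let $\mathcal F$ be given by C1 and C2.*

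*(i) If $\mathcal C(A)\geq1$ for every split, then $\max_{k,l}R_{kl}\geq cN^{-\varepsilon}\mathcal M$.*

*(ii) If $\mathcal C(A)<1$ for some split, then $R_{kl}\geq cN^{-\varepsilon}s_{kl}$ for some $k\neq l$.*

Part (i) matches Proposition 1. Part (ii) explains the conductance condition, because the estimator zero already has risk at most $2\kappa^2s_{kl}$. Both parts hold even if the positions of the changes are known.

The lower bound adds one random dense matrix to all the $\Theta_k$. Averaging over it multiplies the likelihood by a function of the pooled scatter matrix. Such a function does not see group labels. It can nevertheless recognise the observations from one side of a split, and so cancel the effect of a sparse change on that side.

Hidden low-rank perturbations of a covariance give one-sample lower bounds in Verzelen and Gassiat (2018) and Lu (2026); see also Kong and Valiant (2018). The difficulty here is that distant groups may have enough data to expose the perturbation that misleads nearby groups. We therefore nest perturbations of growing dimension, each hiding the previous one. The proofs are in Appendices I and II.

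## 5 Two designs

**Within versus between.** Take two classes of $K_1$ and $K_2$ groups, with $2\le K_1\le K_2$, all groups of size $n$. Let the distance be $w$ within a class and $b\geq w$ between classes.

The split into the two classes has gap $b$. Every other split has gap $w$ and conductance at least of order $n^2(K_1/w+K_2/b)$, which is attained by isolating one group of the first class. Hence

$$\mathcal M\asymp\underbrace{\frac wn+\frac{w}{n^2(K_1/w+K_2/b)}}_{\text{within}}+\underbrace{\frac b{K_1n}+\frac{b^2}{K_1K_2n^2}}_{\text{between}}.$$

The between-class terms are those of two perfectly pooled samples. The second term shows an effect in the other direction: once $K_2/b>K_1/w$, the dissimilar class contributes more conductance to comparisons inside the first class than that class does itself.

**Ordered groups.** For age groups of size $n$ with $s_{kl}=w|k-l|$, every split has gap $w$. Up to a factor $\log L$, the rate is $\mathcal M=w/n+w^2/n^2$. Had all $Ln$ observations been taken from the youngest and oldest groups, (1) would have had the same order. To the precision of our bounds, and under their conditions, all the intermediate comparisons come at no extra cost.

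## 6 Discussion

Under C1–C4, and when all conductances are at least one, the difficulty of comparing many dense graphs is that of the worst split into two classes, up to $N^\varepsilon\log p$. The split matters through its gap, its two sample sizes and its conductance.

The results concern Frobenius loss and the hardest pair. They give neither entrywise rates nor the rate of each separate pair. When a conductance is below one, Proposition 1 still holds, but we do not determine the minimax rate. The constants deteriorate quickly as $\varepsilon$ decreases, and the procedure has not been tested numerically. Sharpening the factor $N^\varepsilon$ and adapting to an unknown metric remain open.

## Appendix I

Call $(k,r)$ *admissible* if $0<r\le\bar s_k$.

**Lemma 1.** *Let $\Lambda_1=32N^{1/J}$. Constants may depend on $J$.*

*(a) For every split $A$ there is $k$ such that $(k,g(A))$ is admissible and $\rho(A)\le8/\tilde N_k(g(A))$.*

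*(b) For every admissible $(k,r)$ there are an admissible $(l,h)$ with $h\le r$ and a split $A\subset B_l(h)$ such that*

$$g(A)\geq\frac h{\Lambda_1},\qquad\frac{\tilde N_l(h)}h\le C\frac{\tilde N_k(r)}r,\qquad\rho(A)\geq\frac c{\Lambda_1\tilde N_l(h)\log N}.$$

*In particular, $\mathcal M/8\le M\le CN^{2/J}\mathcal M\log N$.*

*Proof.* (a) Let $k,k'$ be a closest pair across the split, at distance $g$, labelled so that $N_k(g)\le N_{k'}(g)$. The balls $B_k(g)$ and $B_{k'}(g)$ lie on opposite sides, so $1/N_A+1/N_{A^c}\le2/N_k(g)$.

For $r'\geq g$, each member of $B_k(r')$ is opposite to one of these balls and within $3r'$ of all its members. Summing counts each pair at most twice, so $\mathcal C(A)\geq N_k(g)N_k(r')/(6r')$. This proves (a).

(b) Put $v=N_k(r)/r$, and let $\mu$ give mass $n_m$ to the point $s_{km}$ for each $m\in B_k(r)$. By the Hardy–Littlewood inequality, the points $x$ with $\sup_y\mu[x-y,x+y]/(2y)>8v$ form a set of length at most $r/4$. So some $x\in(0,r/2)$ satisfies $\mu[x-y,x+y]\le16vy$ for all $y>0$.

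Let $l$ minimise $|s_{kl}-x|$, and call the minimum $h$. Then $0<h\le x$. If $h\geq r/\Lambda_1$, stop with the pair $(k,r)$ and the split $B_k(x)$, whose gap is at least $2h$.

Otherwise move to $(l,h)$, which is admissible because $\bar s_l\geq\bar s_k/2$. For $h\le r'\le r/4$ we have $N_l(r')\le\mu[x-2r',x+2r']\le32vr'$. For $r'>r/4$ we have $N_l(r')\le N_k(r+r')\le5r'\beta_k(r)$. Hence

$$N_l(h)/h\le32N_k(r)/r,\qquad\beta_l(h)\le32\beta_k(r).$$

Repeat the argument. After $i$ moves the radius satisfies $r/(32^iN)\le h\le r\Lambda_1^{-i}$, so $i\le J$. This gives the first two claims.

For the final pair $(l,h)$, any $m\in A$ and $m'\notin A$ satisfy $s_{mm'}\geq(h\vee s_{lm'})/(2\Lambda_1)$. Sum over dyadic shells up to radius $hN$. The groups beyond that radius contribute at most $1/h\le\beta_l(h)$, so

$$\sum_{m'}\frac{n_{m'}}{h\vee s_{lm'}}\le C\beta_l(h)\log N.$$

Thus $\mathcal C(A)\le C\Lambda_1N_l(h)\beta_l(h)\log N$. Together with $N_A\le N_l(h)$, this gives the third claim. ∎

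**Lemma 2.** *Under C1–C3, conditionally on the offset, the output of (2) satisfies, for every array $\Gamma$,*

$$\mathrm E\|\hat D-\Delta\|_\pi^2\le C\big\{\|\Delta-O-\Gamma\|_\pi^2+\lambda^2|\Gamma|_0+r/N\big\}.$$

*Proof.* Put $x=8\log(pN)$. By C3, the fold sizes satisfy $\tilde n_k\geq\max\{x,n_k/(2V)\}$. For fixed vectors $z_k$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,

$$\Big|\sum_k\pi_ke_a^\top(S_k-\Sigma_k)z_k\Big|^2\le Cx\sum_k\frac{\pi_k^2\|z_k\|^2}{\tilde n_k}\le\frac{CxV}{N_A}\sum_k\pi_k\|z_k\|^2.\tag{4}$$

The sub-exponential term is absorbed because $\tilde n_k\geq x$. The analogous bound holds on $B$.

Condition on the current $D$. Before symmetrisation, the coefficient $(\psi,a,b)$ of $G-\mathrm EG$ is

$$\sum_k\pi_ke_a^\top(S_k-\Sigma_k)z_k+\sum_l\pi_l'w_l^\top(S_l'-\Sigma_l)e_b,$$

where

$$z_k=\sum_l\pi_l'\psi(k,l)(D_{kl}S_l'+I)e_b,\qquad w_l=\sum_k\pi_k\psi(k,l)(D_{kl}\Sigma_k-I)e_a.$$

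By Cauchy–Schwarz, $\sum\pi_l'\|w_l\|^2\le C$.

To bound $z_k$, condition on coordinate $b$ of the observations forming the $S_l'$. Then

$$S_l'e_b=(S'_{l,bb}/\Sigma_{l,bb})\Sigma_le_b+\zeta_l,$$

where the $\zeta_l$ are independent centred Gaussian vectors with covariance at most $\kappa S'_{l,bb}I/\tilde n_l$. Except with probability $Le^{-x}$, all the $S'_{l,bb}$ are at most $C$.

Put $\psi_k^2=\sum_l\pi_l'\psi(k,l)^2$. The covariance of $\sum_l\pi'_l\psi(k,l)D_{kl}\zeta_l$ then has trace at most $C\psi_k^2Vr/N_B$ and norm at most $C\psi_k^2V/N_B$. By Gaussian concentration and $Vx\le N_B$, except with a further probability $Le^{-x}$,

$$\sum_k\pi_k\|z_k\|^2\le C(1+Vr/N_B).$$

The $z_k$ are independent of the $S_k$, so (4) applies. By a union bound, with probability at least $1-1/N$ every coefficient of $G-\mathrm EG$, at every iteration, is at most $\lambda$ in absolute value.

Since $\Sigma_k\Delta_{kl}\Sigma_l=\Sigma_l-\Sigma_k$, the matrix $\mathrm EG_{kl}$ is the symmetric part of $\Sigma_k(D_{kl}-\Delta_{kl})\Sigma_l$. As a linear map of $D_{kl}-\Delta_{kl}$, this is self-adjoint with spectrum in $[\kappa^{-2},\kappa^2]$.

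Projection and soft thresholding are non-expansive, and the projection fixes $\Delta$. Also $|\operatorname{Soft}_\lambda(y+\xi)-y|\le\min(|y|,2\lambda)$ for $|\xi|\le\lambda$. Therefore

$$\|D^{\rm new}-\Delta\|_\pi\le(1-\kappa^{-4})\|D-\Delta\|_\pi+\big(\|\Delta-O-\Gamma\|_\pi^2+4\lambda^2|\Gamma|_0\big)^{1/2}.$$

Iterate $T$ times. Both initially and on the exceptional event, the squared error is at most $8\kappa^2r$, which gives the term $r/N$. ∎

**Lemma 3.** *For a ball $A$ used in round $t+1$, the sequence $\Theta_{c(l)}$, listed as in Section 3, has at most $C\Lambda M\bar a_tN_A\log N$ changes of entries in total.*

*Proof.* We use the packing argument of Imase and Waxman (1991). Write $A=B_k(r)$, so that $N_k(2r)\le\Lambda N_A$. Let $\ell_c$ be the distance from a centre $c$ to its nearest earlier centre. By construction $4h_t(c)<\ell_c\le\bar s_c$, so (3) gives

$$\ell_c\le4M\bar a_tN_c(\ell_c/4).$$

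Centres with $\ell_c\in[2^i,2^{i+1})$ are at least $2^i$ apart. Their balls $B_c(\ell_c/4)$ are therefore disjoint, and they lie in $B_k(2r)$. Since $M\le\ell_c\le MN$, there are $O(\log N)$ relevant values of $i$. Hence $\sum_c\ell_c\le C\Lambda M\bar a_tN_A\log N$. The depth-first ordering has length at most $2\sum_c\ell_c$, and C2 completes the proof. ∎

*Proof of Proposition 1.* If $\Lambda<Q$, then $N$ is bounded and zero has risk at most $2\kappa^2MN\le CM$. Otherwise, let $\mathcal E_t$ be the largest risk among the estimates available after round $t$. Then $\mathcal E_0\le CM$.

Consider a new pair in round $t+1$. For $u\geq1$ the radius of $A_u$ is at most $r_0/2$, and $s_{ij}\le r_0/2$, so $A_u\subset B$. Since $h_{t+1}(i)>M$, we have $N_B\geq a_{t+1}h_{t+1}(i)\geq ca_{t+1}r$. Thus in fit $u$,

$$\lambda^2\le\frac{C\Lambda\log^2N\log(pN)}{\bar a_tN_{A_u}},\qquad\frac rN\le CM.$$

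Apply Lemma 2 with $\Gamma_{lm}=\Theta_{c(l)}-\Theta_{c(m)}$ for $u=0$, and with $\Gamma_{lm}=\Theta_{c(l)}-\Theta_{l^*}$ for $u\geq1$. Each change counted in Lemma 3 affects $O(\log N)$ Haar coefficients.

For $u\geq1$, the constant basis function has further non-zero coefficients only where the first listed matrix differs from $\Theta_{l^*}$. By (3), the number of such entries is at most

$$C\Lambda\min(r_u,\bar s_k)\le C\Lambda M\bar a_tN_{A_u}.$$

In all cases, therefore,

$$\lambda^2|\Gamma|_0+r/N\le C\eta,\qquad\eta=\Lambda^2M\log^4N\log(pN).$$

The residual $\Delta-O-\Gamma$ is a sum of two earlier errors. Its expected squared norm is at most $4\mathcal E_t$ for $u=0$. For $u\geq1$, averaging over $l^*$ bounds it by $2\mathcal E_t+2\mathrm E\|\hat D^{u-1}-\Delta\|_\pi^2$.

Induction over the $J+2$ fits and Jensen's inequality give $\mathcal E_{t+1}\le C(\mathcal E_t+\eta)$. Hence $\mathcal E_J\le C\eta$. By Lemma 1, $\eta\le CN^{4/J}\mathcal M\log^5N\log(pN)$, which proves the claim. ∎

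## Appendix II

**Lemma 4.** *Let $X$ be a centred Gaussian $N\times m$ matrix whose covariance, as a vector, is at most $2I$. For a fixed matrix $E$ and a fixed symmetric $F$,*

$$\begin{aligned}\mathrm E\|EX\|&\le C(\|E\|_F+\sqrt m\|E\|),\\ \mathrm E\|F(XX^\top-\mathrm EXX^\top)F\|&\le C(\sqrt m\|F\|\|F\|_F+\|F\|_F^2),\\ \mathrm E\|F(XX^\top-\mathrm EXX^\top)F\|_F&\le C\sqrt m\|F\|_F^2.\end{aligned}$$

*Proof.* Take an independent copy $X'$, apply Jensen's inequality and rotate to $(X\pm X')/\sqrt2$. This bounds each of the last two expressions by twice the expected norm of $FXX'^\top F$. By convexity, in all three bounds the Gaussian matrices may then be replaced by $\sqrt2$ times standard ones.

For a standard Gaussian matrix $X$, Chevet's inequality states that $\mathrm E\|EXE'\|\le C(\|E\|\|E'\|_F+\|E\|_F\|E'\|)$; see Vershynin (2018). One application gives the first bound and two give the second. The third follows from $\mathrm E\|FXX'^\top F\|_F^2=m\|F\|_F^4$. ∎

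For a split $A$ with gap $g$, put

$$\varrho_k=\min_{l\in A}s_{kl},\qquad\alpha=\min\Big\{1,\ \sup_{r\geq g}\frac1r\sum_{k:\varrho_k<r}n_k\Big\}.$$

**Lemma 5.** *Under C4, for all $k\in A$ and $l\notin A$,*

$$R_{kl}\geq cN^{-\varepsilon}g\min\Big\{1,\frac1{N_A\alpha}\Big\}.$$

*Proof.* Start from the identity in all groups, and perturb $g$ diagonal entries by $\pm c/\sqrt{N_A}$ in the groups of $A$. Assouad's lemma gives $R_{kl}\geq cg/N_A$. This suffices if $\alpha\geq N^{-\varepsilon}$ or if $N$ is bounded. Assume from now on that $N$ is large and $\alpha<N^{-\varepsilon}$. The definition of $\alpha$ and C4 then give $N_A\le\alpha g\le N\le\alpha p$.

*Step 1: scales.* Choose an integer $j$ so large that $Z_0=j+\lceil2/\varepsilon\rceil+1$ satisfies $2^{-j}(Z_0+3)<\varepsilon/2$. Within this proof, put

$$\Lambda=\lceil N^{2^{-j}}\rceil,\qquad m_z=\Lambda^z\lfloor g/(4\Lambda^{Z_0})\rfloor,\qquad\omega^2=\alpha\Lambda^{Z_0+1}.$$

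Let $Z$ be the largest integer with $m_Z\le N/(4\alpha)$. For large $N$ we have $\Lambda^{Z_0+3}\le N^{\varepsilon/2}$, and so

$$\begin{gathered}Z_0\le Z\le C,\qquad4m_Z\le p,\qquad m_0\geq g/(8\Lambda^{Z_0})\geq N^{\varepsilon/2},\\ \omega\le N^{-\varepsilon/4}/\Lambda,\qquad\omega^2m_0\geq1,\qquad N\le4\omega^2m_Z.\end{gathered}\tag{5}$$

Put $f_{Z+1}=1$, $f_z=2f_{z+1}^2+1$ and $f=f_1$. Choose a constant $b_Z>0$ for which $f\sqrt{18b_Z}$ and $2Zfb_Z$ are at most $1/16$, and set $b_{z-1}=b_z^2/72$. The numbers $\theta\in(0,b_1/2]$ and $\phi\in[0,f]$ are chosen later, and no constant depends on them.

*Step 2: the sparse part.* Block 0 consists of $m_0$ pairs of coordinates. Block $z\geq1$ has two halves, labelled $+$ and $-$, of $m_z$ coordinates each. Blocks $0,\dots,z$ together have dimension $d_z\le4m_z$. The remaining $p-d_Z$ coordinates are independent standard normal, and we ignore them.

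List the $m_0$ edges joining the pairs, followed by the diagonal positions of the $+$ halves of blocks $1,\dots,Z$. Item number $x$ is *on* in group $k$ if $x>\varrho_k$. For $\sigma\in\{\pm1\}^{m_0}$, obtain $D_k$ from the identity by giving each edge $e$ that is on the weight $\sigma_e\theta\phi$, and each diagonal item that is on the value $3/4$.

Then $D_k$ and $D_l$ differ in at most $|\varrho_k-\varrho_l|\le s_{kl}$ items. All items are on in $A$. Outside $A$, all items of blocks $0,\dots,Z_0$ are off. For $z\geq1$, the number of observations with some item of block $z$ on is at most

$$\alpha\max(g,2m_z)\le8\omega^2m_{z-1}.\tag{6}$$

*Step 3: the common dense part.* Let $\mathcal J$ be the symmetric matrix on block 0 with weight $\sigma_e$ on edge $e$, and put $P_0=-\theta\mathcal J$. Under a law $\nu$, let the $m_z\times d_{z-1}$ matrices $U_z^\pm$ have independent $N(0,1/m_z)$ entries. On the convex set $\mathcal U=\{\text{all }\|U_z^\pm\|\le3\}$ define

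$$B_z^\pm=(b_zI\mp P_{z-1})^{1/2},\qquad W_z=\begin{pmatrix}U_z^+B_z^+\\U_z^-B_z^-\end{pmatrix},\qquad P_z=\begin{pmatrix}0&W_z^\top\\W_z&0\end{pmatrix}.$$

If a constraint on $U_{<z}$ fails, set $B_z^\pm=0$. On $\mathcal U$, induction gives $\|P_{z-1}\|\le b_z/2$ and $\|P_z\|\le\sqrt{18b_z}$. The square roots are thus taken of matrices bounded away from zero, so $P_z$ is a $C$-Lipschitz function of $U_{\le z}$ in Frobenius norm. The matrices $\Theta_k=D_k+P_Z$ belong to $\mathcal F$.

Write $Y_z=(Y_{z-1},X_z^+,X_z^-)$ for the $N\times d_z$ data matrix of blocks $0,\dots,z$. Put $K_z^\pm=X_z^\pm X_z^{\pm\top}/m_z$. Starting from $F_{Z+1}=I_N$ and $H_{Z+1}=0$, define

$$F_z=F_{z+1}(K_z^+-K_z^-)F_{z+1},\qquad H_z=H_{z+1}+b_zF_{z+1}(K_z^++K_z^-)F_{z+1}.\tag{7}$$

Let $\mathcal D_z$ multiply each row of $Y_z$ by the matrix $D_k$ of its group, restricted to these blocks. With $F\otimes P$ denoting the map $Y\mapsto FYP$, put

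$$\Omega_z=\mathcal D_z-H_{z+1}\otimes I+F_{z+1}\otimes P_z.$$

If $\|F_{z+1}\|\le f$ and $0\preceq H_{z+1}\preceq I/16$, then $I/2\preceq\Omega_z\preceq2I$. For such $X_{>z}$, let $\mathbb Q_z$ be the law of $(U_{\le z},Y_z)$ proportional to

$$1_{\mathcal U}(U_{\le z})\,\nu(dU_{\le z})\exp\{-\tfrac12\langle Y_z,\Omega_zY_z\rangle\}\,dY_z.$$

Under $\mathbb Q_Z$ and given $U$, the rows are independent with precision matrices $\Theta_k$. So the data follow a mixture of models in $\mathcal F$.

Changing the sign of one coordinate of pair $e$, and of the matching column of every $U_z^\pm$, maps the mixture for $\sigma$ to the mixture with $\sigma_e$ reversed. We show that this sign change moves the law of the data by at most $1/2$ in total variation. By the same symmetry, we may take $\sigma=(1,\dots,1)$.

*Step 4: integrating out the dense part.* Let $G_z^\pm=G_z^\pm(H_{z+1},F_{z+1},U)$ be the mean of $K_z^\pm$ under $\mathbb Q_z$ given $U_{\le z}$. It is an average of $N\times N$ diagonal blocks of $\Omega_z^{-1}$, so $0\preceq G_z^\pm\preceq2I$. Let $\Pi_x$ project on the observations with item $x$ on. We claim that, in operator norm,

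$$G_z^+-G_z^-=\frac1{m_z}\sum_{x}\big\{(I-H_{z+1}-\tfrac14\Pi_x)^{-1}-(I-H_{z+1})^{-1}\big\}+O(1/\Lambda),\tag{8}$$

where $x$ runs over the items of block $z$. The main term is the value for $W_z=0$. By block inversion, $W_z$ changes the covariance of a column by at most $C$ times the squared norm of the corresponding row of $W_z$. The average change is at most $C\|W_z\|_F^2/m_z\le Cd_{z-1}/m_z\le C/\Lambda$, which proves (8).

Now put

$$\Xi_z^\pm=m_z^{-1}X_z^{\pm\top}F_{z+1}Y_{z-1}B_z^\pm,\qquad\tilde U_z^\pm=U_z^\pm+\Xi_z^\pm.$$

The terms of the log-density of $\mathbb Q_z$ that involve $U_z$ are $-m_z\sum_\pm(\frac12\|U_z^\pm\|_F^2+\langle U_z^\pm,\Xi_z^\pm\rangle)$. Completing the square turns them into

$$-\frac{m_z}2\sum_\pm\|\tilde U_z^\pm\|_F^2+\frac12\big\langle Y_{z-1},\{(H_z-H_{z+1})\otimes I-F_z\otimes P_{z-1}\}Y_{z-1}\big\rangle.\tag{9}$$

Let $\delta=1/(100Z^2)$. We construct laws $\mathbb P_Z=\mathbb Q_Z,\mathbb P_{Z-1},\dots,\mathbb P_0$ of $(U,Y_Z)$, with consecutive ones at total variation distance at most $\delta$. Under $\mathbb P_z$ the following will hold.

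* Given $X_{>z}$, the variable $(U_{\le z},Y_z,\tilde U_{>z})$ has law $\mathbb Q_z\otimes\nu$.
* Almost surely,

$$\|F_{z+1}\|\le f_{z+1},\qquad\|H_{z+1}\|\le2\sum_{u>z}b_uf_u,\qquad\|F_{z+1}\|_F^2\le C\omega^2m_z.\tag{10}$$

For $z=Z$ this follows from (5). Suppose that it holds for $z$, and write $F=F_{z+1}$. By Lemma 4 and Markov's inequality, with $\mathbb P_z$-probability at least $1-\delta/2$ we have $\operatorname{tr}(FK_z^\pm F)\le C\omega^2m_z$ and

$$\|F(K_z^\pm-G_z^\pm)F\|\le C\omega,\qquad\|F(K_z^\pm-G_z^\pm)F\|_F\le C\omega\|F\|_F.\tag{11}$$

On this event $\|FK_z^\pm F\|\le f_z$. By (6), the main term of (8) has Frobenius norm at most $C\omega\sqrt{m_{z-1}}$. Hence

$$\|F_z\|_F\le C\omega\sqrt{m_{z-1}}+C(\Lambda^{-1}+\omega)\|F\|_F\le C\omega\sqrt{m_{z-1}},$$

and (10) holds with $z-1$ in place of $z$. These bounds, and the bounds on the norm and trace of $FK_z^\pm F$, define an event that depends only on $X_{\geq z}$. Condition $\mathbb P_z$ on that event.

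By (9), given $X_{\geq z}$, the law of $(U_{<z},Y_{z-1},\tilde U_{\geq z})$ is now $\mathbb Q_{z-1}\otimes\nu$ conditioned on $\|\tilde U_z^\pm-\Xi_z^\pm\|\le3$. Define $\mathbb P_{z-1}$ by removing this last conditioning, keeping the law of $X_{\geq z}$.

To see that the removal costs little, note that $E=X_z^{\pm\top}F/m_z$ satisfies $\|E\|^2\le f/m_z$ and $\|E\|_F\le C\omega$. Under $\mathbb P_{z-1}$ and given $(X_{\geq z},U_{<z})$, Lemma 4 and a direct second moment bound yield

$$\mathrm E\|\Xi_z^\pm\|\le C(\omega+\Lambda^{-1/2}),\qquad\mathrm E\|\Xi_z^\pm\|_F^2\le C\omega^2m_z.$$

Also $\|\tilde U_z^\pm\|\le2$ with probability $1-o(1)$, because $d_{z-1}/m_z\to0$. So the event whose conditioning was removed has probability $1-o(1)$, and the induction is complete.

We transfer these events to $\mathbb P_0$. With $\mathbb P_0$-probability at least $1-5Z^2\delta=19/20$, we have $U\in\mathcal U$, and for every $z$ both (11) and

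$$\|U_z^\pm-\tilde U_z^\pm\|_F\le C\omega\sqrt{m_z}.\tag{12}$$

Moreover, $\tilde U$ has law $\nu$ under $\mathbb P_0$.

*Step 5: $F_1$ recognises the split.* Let $\Pi$ project on the observations from $A$, and let $\Pi'=I-\Pi$. Extend $G_z^\pm$ to all $U$ by first projecting $U$ on $\mathcal U$. Define deterministic matrices $\bar F_z,\bar H_z$ by (7), with $K_z^\pm$ replaced by

$$\bar G_z^\pm=\int G_z^\pm(\bar H_{z+1},\bar F_{z+1},U)\,\nu(dU).$$

By induction these matrices are diagonal, are constant on $A$, and obey the operator norm bounds in (10).

By (8), $\bar G_z^+-\bar G_z^-\geq1/4$ on $A$. So the value of $\bar F_1$ on $A$ lies in $[c,f]$. This value is continuous in $\phi\in[0,f]$, and we choose $\phi$ to be a fixed point. Then

$$\bar F_1\Pi=\phi\Pi,\qquad\phi\geq c.$$

For $z\le Z_0$, (8) also gives $\|\bar F_z\Pi'\|\le C\|\bar F_{z+1}\Pi'\|^2/\Lambda$. Since $\Lambda^{2^j}\geq N$, it follows that $\|\bar F_z\Pi'\|\le C/N$ for $z\le Z_0-j$.

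By the resolvent identity, each diagonal entry of $G_z^\pm(\bar H_{z+1},\bar F_{z+1},U)$ is a $C/\sqrt{m_z}$-Lipschitz function of $U_{\le z}$. Gaussian concentration shows that, at $\tilde U$, all these entries are within $\omega$ of their means, except with probability at most $CN\exp(-c\omega^2m_1^2)=o(1)$. By (12), they are then within $C\omega$ of their means at $U$.

The resolvent identity also shows that $G_z^\pm$ is $C$-Lipschitz in $(H,F)$ for the operator norm. Downward induction using (7) and (11) now gives, with $\mathbb P_0$-probability at least $9/10$,

$$\|G_z^\pm-\bar G_z^\pm\|+\|F_z-\bar F_z\|+\|H_z-\bar H_z\|\le C\omega\qquad\text{for all }z.\tag{13}$$

Since $\Pi$ has rank $N_A$, (13) bounds both $\|(F_1-\phi\Pi)\Pi\|_F$ and $\|\Pi F_z\Pi'\|_F$ by $C\omega\sqrt{N_A}$. Put $x_z=\|F_z\Pi'\|_F$. By (11) and (13),

$$\|F_z-F_{z+1}(\bar G_z^+-\bar G_z^-)F_{z+1}\|_F\le C\omega\|F_{z+1}\|_F\le C\omega(x_{z+1}+\sqrt{N_A}).$$

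For $z\le\lceil2/\varepsilon\rceil$ we have $\|\Pi'F_{z+1}\|\le C(\omega+1/N)$, and consequently

$$x_z\le CN^{-\varepsilon/4}x_{z+1}+C\omega\sqrt{N_A}.$$

Iterating from the bound $x_z\le f\sqrt N$ gives

$$\|F_1-\phi\Pi\|_F\le C(1+\omega\sqrt{N_A}).\tag{14}$$

*Step 6: conclusion.* Under $\mathbb P_0$ and given all the $X_z^\pm$, the matrix $Y_0$ is Gaussian with precision

$$\Omega_0=(I-H_1)\otimes I+\theta(\phi\Pi-F_1)\otimes\mathcal J.$$

Changing the sign of one coordinate reverses one edge of $\mathcal J$. By Pinsker's inequality, this moves the conditional law by at most $C\theta\|F_1-\phi\Pi\|_F$ in total variation. By (14), it moves the original mixture by at most

$$2Z\delta+1/10+C\theta(1+\omega\sqrt{N_A}).$$

This is at most $1/2$ for $\theta=c/(1+\omega\sqrt{N_A})$ with $c$ small enough.

For $k\in A$ and $l\notin A$, the entry of $\Delta_{kl}$ on edge $e$ equals $\sigma_e\theta\phi$. Assouad's lemma therefore yields

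$$R_{kl}\geq cm_0\theta^2\phi^2\geq cg\Lambda^{-2Z_0-1}\min\Big\{1,\frac1{N_A\alpha}\Big\}.$$

Finally, $\Lambda^{2Z_0+1}\le N^\varepsilon$. ∎

*Proof of Proposition 2.* Let $(l,h)$ and $A$ be as in Lemma 1(b). For $r\geq g(A)$, the set $\{k:\varrho_k<r\}$ lies in $B_l(r+h)$, and $r+h\le2\Lambda_1r$. Hence $N_A\alpha\le2\Lambda_1\tilde N_l(h)$. For a closest pair $k,k'$ across $A$, Lemma 5 with $\varepsilon/2$ gives

$$R_{kk'}\geq cN^{-\varepsilon/2}s_{kk'}\min\Big\{1,\frac1{2\Lambda_1\tilde N_l(h)}\Big\},\qquad s_{kk'}\geq\frac h{\Lambda_1}.\tag{15}$$

For (i), apply Lemma 1(a) to a split attaining $\mathcal M$, and then apply Lemma 1(b). This gives $h/\tilde N_l(h)\geq c\mathcal M$. Every split has resistance at most 3, so the last claim of Lemma 1(b) gives $\tilde N_l(h)\geq c/(\Lambda_1\log N)$. Thus (15) yields

$$R_{kk'}\geq\frac{cN^{-\varepsilon/2}\mathcal M}{\Lambda_1^2\log N}.$$

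For (ii), start from a split of conductance below one. Lemma 1 gives $\tilde N_l(h)\le C$, so (15) yields $R_{kk'}\geq cN^{-\varepsilon/2}s_{kk'}/\Lambda_1$. In both cases, taking $J=\lceil5/\varepsilon\rceil$ completes the proof. ∎
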